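\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Self-calibrated conditional inference in \textsl{cis}-Mendelian randomization with unknown variant correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weak-instrument tests in \textsl{cis}-Mendelian randomization take variant correlations from a reference panel, and can be invalid when the panel does not match the study population. For normal summary data with known, proportional standard errors, we construct a factor-based conditional likelihood ratio test that controls its level in finite samples for every correlation matrix and every instrument strength. With a fixed number of strong factors, it is asymptotically as powerful as the same test computed from the true correlations. This requires the reference loadings to be bounded and to span approximately the right space, with no quadratic form nearly vanishing on them. The panel's factor covariance may be arbitrarily wrong. The power result covers all contiguous alternatives, and all alternatives when the factors carry a non-vanishing share of instrument strength. When some quadratic forms vanish on the loadings, a loss is unavoidable, and we characterise the attainable limiting power functions for signals in the factor space. When the number of factors $r$ grows with the number of variants $p$, and under further regularity conditions, a score test can be calibrated at no asymptotic cost if $r=o(p^{1/4})$, while no valid test matches its power once $r$ is of order $p^{1/4}$.
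\end{abstract}

\begin{center}
{\small\textsc{Keywords:} \textsl{cis}-Mendelian randomization, approximate factor models, unknown correlation, weak instruments}
\end{center}

\section{Introduction}

Mendelian randomization (MR) treats genetic variants as instruments for an exposure. In studies of drug targets the variants come from one gene region (\textsl{cis}-MR), where they are numerous and strongly correlated. Association studies publish an estimate and a standard error for each variant, but often not the correlations between variants. These are borrowed from a reference panel, which may represent a different population.

Burgess et al.\ (2017) proposed using principal components of the variants as instruments. Wang and Kang (2022) developed identification-robust tests for summary data with known correlations. Patel, Gill, Newcombe and Burgess (2020) combined the two ideas under an approximate factor model, obtaining a factor version (F-CLR) of the conditional likelihood ratio test of Moreira (2003). In their simulations F-CLR tolerates errors in the correlations that have random signs. Their theory requires correlations that are known or consistently estimated. A systematic error in the covariance of the factors does not average out, and it can distort the size of the test however many variants are used.

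The established remedy for unknown correlations is to guard against the worst case. Cocci and Plagborg-M{\o}ller (2021) derive worst-case standard errors from marginal variances, and show that the best resulting estimator uses a just-identifying subset of moments. In MR this means a single variant. Jin, Ke and Wang (2026) give related type I error bounds under arbitrary normal correlation. It may therefore seem that an analyst must either trust the panel or give up the power of a multi-variant analysis.

We show that, asymptotically, a factor structure can remove this trade-off. Each z-score has variance one. The variance that a variant does not receive from the factors must appear in its residual, so the residuals of a single vector of z-scores reveal the factor covariance. The difficulty is that this estimate is unreliable when the factor model or the loadings are wrong. We construct a quartic statistic whose expectation bounds the mean squared error of the estimate under \emph{every} correlation matrix. This gives a confidence set for the factor covariance that needs no assumption on the correlations (Theorem 1), and leads to three results.

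First, a self-calibrated F-CLR test is valid in finite samples for all correlation matrices. With a fixed number of strong factors, and bounded, non-degenerate loadings with approximately the right span, it asymptotically matches F-CLR computed from the true correlations, over the alternatives described in the abstract (Theorem 2). Secondly, for degenerate loadings we identify the attainable limiting power functions for signals in the factor space, and show that a loss is unavoidable (Theorem 3). Thirdly, for a score test with regular loadings and factors of comparable strength, the number of factors that can be calibrated for free has the sharp threshold $p^{1/4}$ (Theorem 4).

Several ingredients are borrowed. Efron (2007) showed that the spread of one vector of z-scores reflects their correlation. Confidence intervals from one observation of unknown variance go back to Abbott and Rosenblatt (1963), and we use the inequality of Carbery and Wright (2001) to the same end. Wang, Chai and Gao (2026) use normality to certify adaptive intervals for independent, contaminated data. Maximising a p-value over a confidence set follows Berger and Boos (1994). Our condition on the loadings is a quantitative form of the criterion of Li and Tam (1994) for extreme correlation matrices.

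Products and powers of vectors are taken coordinatewise, and $\av{u}=p^{-1}\sum_j u_j$ for $u\in\mathbb R^p$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The level $\alpha\in(0,1)$ is fixed, and $z=\Phi^{-1}(1-\alpha/2)$. Tests may be randomised. Proofs are in the Supplementary Material.

\section{Summary data and reference loadings}

\subsection{Two-sample summary data}

Let $\hat\beta_X,\hat\beta_Y\in\mathbb R^p$ be the estimated associations of the variants with the exposure and the outcome. Let $\theta$ be the causal effect.

\begin{assumption}[\textsc{summary data}]
$\hat\beta_X\sim N(\beta_X,\Sigma)$ and $\hat\beta_Y\sim N(\theta\beta_X,\nu^2\Sigma)$ are independent, with $\Sigma_{jk}=\rho_{jk}\sigma_j\sigma_k$. The positive numbers $\nu,\sigma_1,\ldots,\sigma_p$ are known. The correlation matrix $\rho$ is unknown and may be singular.
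\end{assumption}

This is the model of Patel et al.\ (2020), with $\rho$ unknown and with proportional standard errors. Their supplementary calculations give proportionality to first order, since both standard errors scale inversely with the genotype standard deviation. We rescale the outcome so that $\nu=1$.

To test $\mathcal H_0:\theta=\theta_0$, put
\[
S_j=\frac{\hat\beta_{Y_j}-\theta_0\hat\beta_{X_j}}{\sigma_j\sqrt{1+\theta_0^2}},\qquad
T_j=\frac{\hat\beta_{X_j}+\theta_0\hat\beta_{Y_j}}{\sigma_j\sqrt{1+\theta_0^2}}.
\]
Then $S\sim N(\mu_S,\rho)$ and $T\sim N(\mu_T,\rho)$ are independent, and
\begin{equation}\label{eq:means}
(1+\theta\theta_0)\mu_S=(\theta-\theta_0)\mu_T.
\end{equation}
For all sufficiently small $|\Delta|$, every pair with $\mu_S=\Delta\mu_T$ arises from some $(\theta,\beta_X)$. Under $\mathcal H_0$ we have $\mu_S=0$.

A test is \emph{universally valid} if it rejects with probability at most $\alpha$ when $\mu_S=0$, for every $\mu_T$ and every correlation matrix $\rho$.

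We measure distance from the null by $h^2=\mu_S'\rho^{+}\mu_S$, with $h=\infty$ if $\mu_S$ is outside the range of $\rho$. Sequences with $h=O(1)$ are the contiguous alternatives. They include fixed alternatives with a bounded concentration parameter, and local alternatives with strong instruments.

\subsection{Genetic factors}

\begin{assumption}[\textsc{reference loadings}]
$\Lambda=(\lambda_1,\ldots,\lambda_p)'$ is a known $p\times r$ matrix with $\Lambda'\Lambda=pI_r$.
\end{assumption}

Typically $\Lambda$ holds the rescaled leading eigenvectors from an independent panel, on which we condition. No relation between $\Lambda$ and $\rho$ is assumed for validity. Define
\[
P=\Lambda\Lambda'/p,\qquad F_S=\Lambda'S/p,\qquad F_T=\Lambda'T/p,\qquad \Omega=\Lambda'\rho\Lambda/p^2.
\]
The factor associations $F_S$ and $F_T$ both have covariance $\Omega$, and $\tr\Omega\le1$.

For a symmetric $r\times r$ matrix $B$, let $d(B)\in\mathbb R^p$ have entries $\lambda_j'B\lambda_j$. Power will depend on
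\[
\delta=p^{-1}\|(I-P)\rho\|,\qquad \gamma=\min_{\|B\|_F=1}\av{d(B)^2}.
\]

The number $\delta$ is small when no strong factor lies outside the span of $\Lambda$. Suppose that $\rho=\Lambda_0M\Lambda_0'+\Psi$ with $M,\Psi\succeq0$, and let $P_0$ project onto the span of $\Lambda_0$. Then
\[
\delta\le\|(I-P)P_0\|+\|\Psi\|/p.
\]
So $\delta\to0$ in an approximate factor model whenever the panel recovers the span of the loadings, whatever it suggests about $M$.

The number $\gamma$ is positive when no non-zero quadratic form vanishes at all the $\lambda_j$. For $r=1$ we always have $\gamma\ge1$. For fixed $r$, $\gamma$ stays away from zero if the loadings are bounded and their empirical distribution converges to one with a density. It equals zero if there are two factors on which no variant loads simultaneously.

\subsection{Tests with known factor covariance}

For a candidate covariance $M\succ0$, put
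\[
q=F_T'M^{-1}F_T,\qquad x=(F_S'M^{-1}F_T)^2/q,\qquad y=F_S'M^{-1}F_S-x.
\]
The F-CLR statistic and its conditional p-value are
\begin{align*}
\ell(x,y,q)&=\tfrac12\Big[x+y-q+\sqrt{(x+y-q)^2+4xq}\Big],\\
\pi(M)&=\PP\big\{\ell(\chi_1^2,\chi_{r-1}^2,q)\ge\ell(x,y,q)\big\}.
\end{align*}
The probability is over the two independent chi-square variables. We set $\pi(M)=1$ if $M$ is singular or $F_T=0$.

If $\Omega\succ0$, then $\pi(\Omega)$ is uniform under $\mathcal H_0$, conditionally on $T$. The \emph{oracle test} rejects when $\pi(\Omega)\le\alpha$.

\subsection{Example: one factor}

Let $r=1$ and $\lambda_j=1$, and let all pairwise correlations equal $\omega\in(0,1)$. Then $F_S$ is the average z-score, and $\Omega\to\omega$. If the panel suggests the value $\omega/2$, the usual five percent test has limiting size of about 17 percent.

The residuals $e_j=S_j-F_S$ satisfy $\av{e^2}\to1-\omega$ in probability under $\mathcal H_0$, which suggests estimating $\omega$ by $1-\av{e^2}$. But if there is a second factor that the panel has missed, $\av{e^2}$ remains random in the limit. A universally valid test has to recognise this from the same vector $S$.

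\section{Self-calibrated inference with genetic factors}

\subsection{A confidence set for the factor covariance}

Write $S=a+e$, where $a=PS$. Let $\Pi$ be the orthogonal projection of $\mathbb R^p$ onto the span of the constant vector and all the vectors $d(B)$. Under $\mathcal H_0$, the vector $W=S^2-a^2$ has mean $\psi=1-d(\Omega)$, which lies in this span. Define
\begin{equation}\label{eq:R}
\hat\psi=\Pi W,\qquad R=\av{3\hat\psi^2-e^4-4ae^3}.
\end{equation}
In the example, $R=3\av{e^2}^2-\av{e^4}-4F_S\av{e^3}$, a combination of residual kurtosis and skewness. The key fact is that, under $\mathcal H_0$ and for every $\rho$,
\begin{equation}\label{eq:identity}
\E R=3\,\E\av{(\hat\psi-\psi)^2}+\frac{12}{p}\sum_{j=1}^p\Cov(a_j,e_j)^2.
\end{equation}

Moreover, $|R|$ is rarely much smaller than its mean. By Carbery and Wright (2001, Theorem 8), there is an absolute constant $C_0\ge1$ such that
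\begin{equation}\label{eq:CW}
\PP\{|f(g)|\le t\,\E|f(g)|\}\le C_0t^{1/4},\qquad t>0,
\end{equation}
for every non-zero polynomial $f$ of degree at most four in a standard normal vector $g$ of any dimension. For $\eta\in(0,1)$, let $\kappa=(2C_0)^4\eta^{-5}$ and
\[
\mathcal C=\big\{M\succeq0:\ \av{(1-d(M)-\hat\psi)^2}\le\kappa|R|\big\}.
\]
We measure the accuracy of $\mathcal C$ by $\mathcal D=\sup_{M\in\mathcal C}\av{d(M-\Omega)^2}^{1/2}$. A supremum over the empty set is taken to be zero.

\begin{thm}[\textsc{confidence set under arbitrary correlation}]
Let Assumptions 1--2 and $\mathcal H_0$ hold.
\begin{enumerate}
\item[(i)] $\PP(\Omega\in\mathcal C)\ge1-\eta$ for all $p$, $r$, $\Lambda$ and $\rho$.
\item[(ii)] If all $a_j$ and $e_j$ have variance at most $K$, where $K\ge1$, then
\[
\E\mathcal D^2\le C_K\,\eta^{-5}\big(r^2\delta+\delta^{1/2}\big),
\]
where $C_K$ depends only on $K$.
\end{enumerate}
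\end{thm}

\subsection{Identification-robust tests with oracle power}

Take $\eta<\alpha/2$. The \emph{self-calibrated test} rejects when
\begin{equation}\label{eq:test}
\sup_{M\in\mathcal C}\pi(M)\le\alpha-2\eta
\qquad\text{or}\qquad
\|F_S\|^2>4\log(2/\eta).
\end{equation}
The second rule deals with distant alternatives, under which $R$ need not be small. The panel's estimate of the factor covariance is not used.

\begin{thm}[\textsc{universal validity at no asymptotic cost}]
Let Assumptions 1--2 hold.
\begin{enumerate}
\item[(i)] The test \eqref{eq:test} is universally valid for all $p$, $r$ and $\Lambda$.
\item[(ii)] Fix $r$ and positive constants $c,L,H$. Suppose that $\max_j\|\lambda_j\|^2\le L$ and $\gamma\ge c$. Let $\delta_p\to0$ be positive, and choose $\eta=\eta_p\to0$ with $\log(1/\eta_p)=o(\log(1/\delta_p))$. Then
\[
\limsup_{p\to\infty}\ \sup\big[\PP(\text{the oracle test rejects})-\PP(\text{test \eqref{eq:test} rejects})\big]\le0.
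\]
The supremum is over all $(\theta,\beta_X,\rho)$ such that $\delta\le\delta_p$, $\Omega\succeq cI_r$ and
\begin{equation}\label{eq:alts}
h^2\le H\big(1+\|\E F_S\|^2\big).
\end{equation}
\end{enumerate}
\end{thm}

The choice $\eta_p=\alpha/(3\log p)$ works whenever $\delta_p$ decays polynomially. Inverting the test gives a confidence set for $\theta$ with finite-sample coverage for every $\rho$.

Condition \eqref{eq:alts} puts no lower bound on instrument strength, and it covers all contiguous alternatives. It also covers every $\theta$ if the factors carry a share of the concentration parameter that is bounded away from zero. Indeed, that share equals $(\E F_S)'\Omega^{-1}(\E F_S)/h^2$, because $\mu_S$ is proportional to $(\beta_{X_j}/\sigma_j)_j$. The condition excludes large signals that lie almost entirely outside the factor space, and we make no claim about power there.

\subsection{Attainable power with degenerate loadings}

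If $d(B)=0$, the unit variances cannot distinguish $\Omega$ from $\Omega+B$. The next result shows that this is the only information lost.

\begin{assumption}[\textsc{possibly degenerate loadings}]
The number $r$ is fixed and the $\|\lambda_j\|$ are uniformly bounded. There are a fixed subspace $\mathcal N$ of symmetric matrices and a constant $c>0$ such that $d(B)=0$ for $B\in\mathcal N$, and $\av{d(B)^2}\ge c\|B\|_F^2$ for $B\perp\mathcal N$. Power is evaluated at correlation matrices
\[
\rho_p=\Lambda M_0\Lambda'+\Psi_p,\qquad M_0\succ0\text{ fixed},\quad \Psi_p\succeq0,\quad\|\Psi_p\|=o(p),
\]
and at means $(\mu_S,\mu_T)=(\Lambda m_S,\Lambda m_T)$ allowed by the model.
\end{assumption}

Let $\mathcal O=\{M\succ0:M-M_0\in\mathcal N\}$. In the \emph{reduced problem} one observes independent $r$-vectors $f_S\sim N(m_S,M)$ and $f_T\sim N(m_T,M)$. A test in this problem is \emph{$\mathcal O$-valid} if it has level $\alpha$ at $m_S=0$, for all $m_T$ and all $M\in\mathcal O$. Its power is evaluated at $M_0$.

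\begin{thm}[\textsc{attainable power functions}]
Let Assumptions 1--3 hold.
\begin{enumerate}
\item[(i)] Every universally valid test has the same power, as a function of $(m_S,m_T)$, as some $\mathcal O$-valid test.
\item[(ii)] The power function of every $\mathcal O$-valid test is the pointwise limit, as $p\to\infty$, of the power functions of universally valid tests.
\item[(iii)] If $\mathcal N\ne\{0\}$, no sequence of universally valid tests is asymptotically at least as powerful as the oracle test at every $(m_S,m_T)$.
\end{enumerate}
\end{thm}

Thus, under Assumption 3, oracle power is compatible with universal validity if and only if $\mathcal N=\{0\}$. In that case the power of any level-$\alpha$ test of the factor associations with known covariance can be matched. If instead each variant loads on one factor only, the reduced problem has known variances and unknown correlations, as in Cocci and Plagborg-M{\o}ller (2021).

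\subsection{A sharp threshold for the number of factors}

We now let $r$ grow with $p$. Since $\tr\Omega\le1$, factors of comparable strength have variance of order $1/r$.

Let $\bar\Omega$ be the panel's factor covariance, and let $w=\bar\Omega^{-1}F_T$. These are the weights of the factor Lagrange multiplier test computed from the panel. Define the score p-value
\[
\pi^{\rm sc}(M)=2\Phi\big(-|w'F_S|/\sqrt{w'Mw}\,\big),
\]
taken to be one if $w'Mw=0$. The \emph{oracle score test} rejects when $\pi^{\rm sc}(\Omega)\le\alpha$. It uses the panel's weights with their true variance. The \emph{self-calibrated score test} is \eqref{eq:test} with $\pi^{\rm sc}$ in place of $\pi$.

\begin{assumption}[\textsc{many factors}]
$r=o(p)$, and there are constants $c>0$ and $L\ge1$ such that: (i) $\bar\Omega\succeq(c/r)I_r$ and $\max_j\lambda_j'\bar\Omega\lambda_j\le1$; (ii) $\gamma\ge c$; (iii) some $v\in\mathbb R^r$ satisfies $v'\bar\Omega^{-1}v=1$ and $\max_j(\lambda_j'v)^2\le L/r$.
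\end{assumption}

For an example, draw the entries of $\Lambda$ independently and uniformly from $[-\sqrt3,\sqrt3]$, apply Gram--Schmidt so that $\Lambda'\Lambda=pI_r$, and take $\bar\Omega=I_r/(4r)$. A raw row satisfies $\E(\lambda'B\lambda)^2\ge\frac45\|B\|_F^2$. The matrix Chernoff inequality then gives Assumption 4 with probability tending to one, provided $r^2\log p=o(p)$.

Let $\mathcal R_p$ consist of the correlation matrices $\Lambda M\Lambda'+\Psi$ with $M\succeq\bar\Omega/8$ and $0\preceq\Psi\preceq LI_p$. A sequence of tests $\varphi_p$ \emph{matches the oracle score test} if, for each $H<\infty$,
\[
\limsup_{p\to\infty}\ \sup_{\rho\in\mathcal R_p,\ h^2\le H}\big[\PP\{\pi^{\rm sc}(\Omega)\le\alpha\}-\E\varphi_p\big]\le0.
\]

\begin{thm}[\textsc{fourth-root threshold}]
Let Assumptions 1, 2 and 4 hold.
\begin{enumerate}
\item[(i)] The self-calibrated score test is universally valid. If $r^4/p\to0$, it matches the oracle score test for any $\eta_p\to0$ with $\eta_p^{-5}r^2p^{-1/2}\to0$.
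\item[(ii)] If $\limsup r^4/p>0$, no sequence of universally valid tests matches the oracle score test.
\end{enumerate}
\end{thm}

The obstruction in (ii) is a collection of about $r^2$ weak hidden factors. They make the residual variances fluctuate in just the pattern that a different factor covariance would produce. They also leave a kurtosis of order $r^{-2}$, which $p$ variants can reliably detect only if $r^4=o(p)$. This is the feature of the data that $R$ measures.

\section{Conclusion}

Factor-based \textsl{cis}-MR tests can be made valid without any assumption on the variant correlations. Under the conditions of Theorem 2 this costs no power asymptotically: the panel is needed only for the span of the loadings, and the association data supply the factor covariance. Theorems 3 and 4 locate two limits of this approach.

The power results are asymptotic. The constant $\kappa$ is very conservative, and we have not studied performance in simulated or real gene regions. The method also relies on joint normality, correct standard errors and valid instruments. For growing $r$, the impossibility result applies to the oracle F-CLR test as well, but we have proved attainability up to $p^{1/4}$ only for the score test.

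\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbott, J. H. and Rosenblatt, J. I. (1963). Two stage estimation with one observation on the first stage. \emph{Annals of the Institute of Statistical Mathematics} 14.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89.

Burgess, S., Zuber, V., Valdes-Marquez, E., Sun, B. B. and Hopewell, J. C. (2017). Mendelian randomization with fine-mapped genetic data: choosing from large numbers of correlated instrumental variables. \emph{Genetic Epidemiology} 41.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Mathematical Research Letters} 8.

Cocci, M. D. and Plagborg-M{\o}ller, M. (2021). Standard errors for calibrated parameters. arXiv:2109.08109.

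Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 23.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{Journal of the American Statistical Association} 102.

Jin, J., Ke, Z. T. and Wang, J. (2026). Applications of Royen's Gaussian correlation inequality in high-dimensional testing. arXiv:2610.15188.

Li, C.-K. and Tam, B.-S. (1994). A note on extreme correlation matrices. \emph{SIAM Journal on Matrix Analysis and Applications} 15.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71.

Patel, A., Gill, D., Newcombe, P. and Burgess, S. (2020). Conditional inference in \textsl{cis}-Mendelian randomization using weak genetic factors. arXiv:2005.01765.

Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

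Wang, S. and Kang, H. (2022). Weak-instrument robust tests in two-sample summary-data Mendelian randomization. \emph{Biometrics} 78.
\par}

\newpage
\appendix
\part*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Preparatory lemmata}

\subsection{Change of measure}

Let $\PP_0$ be the law obtained by setting $\mu_S=0$ while keeping $\mu_T$ and $\rho$. If $h<\infty$, the likelihood ratio $d\PP/d\PP_0$ has second moment $e^{h^2}$ under $\PP_0$. By the Cauchy--Schwarz inequality, every event $A$ satisfies
\begin{equation}\label{eq:com}
\PP(A)\le e^{h^2/2}\,\PP_0(A)^{1/2}.
\end{equation}

\subsection{The quartic identity}

In Lemmas 1 and 2, $\mu_S=0$. Put $s_j=\Var(e_j)$ and $t_j=\Cov(a_j,e_j)$.

\begin{lem}
We have $R=3\av{(\hat\psi-\psi)^2}+R_1$, where
\[
R_1=\av{6\psi W-3\psi^2-e^4-4ae^3},\qquad \E R_1=12\av{t^2}.
\]
In particular, \eqref{eq:identity} holds.
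\end{lem}

\begin{proof}
Since $\Pi\psi=\psi$, we have $\av{\psi\hat\psi}=\av{\psi W}$. Hence
\[
\av{\hat\psi^2}=\av{(\hat\psi-\psi)^2}+2\av{\psi W}-\av{\psi^2},
\]
which gives the decomposition. Next, $W=e^2+2ae$, so $\psi=\E W=s+2t$. Joint normality gives $\E e^4=3s^2$ and $\E(ae^3)=3st$. Therefore
\[
\E R_1=\av{3(s+2t)^2-3s^2-12st}=12\av{t^2}.\qedhere
\]
\end{proof}

\subsection{Covariance terms}

\begin{lem}
Suppose that all $a_j$ and $e_j$ have variance at most $K$, where $K\ge1$. Then:
\begin{enumerate}
\item[(i)] each of the random vectors $e^2$, $ae$, $e^4$, $ae^3$ and $W$ has a covariance matrix of operator norm at most $C_Kp\delta$;
\item[(ii)] $\av{t^2}\le Kr\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
The matrices $\Cov(e,e)=(I-P)\rho(I-P)$ and $\Cov(e,a)=(I-P)\rho P$ have norm at most $p\delta$.

We use Schur's bound for the entrywise product. If $A_{jk}=\E[X_jY_k]$ with $\E X_j^2,\E Y_k^2\le K$, then $\|A\circ B\|\le K\|B\|$. Indeed, for unit vectors $u$ and $v$,
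\[
|u'(A\circ B)v|=|\E[(uX)'B(vY)]|\le\|B\|\,\big(\E\|uX\|^2\,\E\|vY\|^2\big)^{1/2}\le K\|B\|.
\]

Consider one of the first four vectors in (i). By Isserlis' formula, the covariance of its $j$-th and $k$-th coordinates is a sum over those pairings of the normal factors that link the first monomial to the second. Each monomial has even degree, so such a pairing has at least two links. Each monomial contains at most one factor $a$, so at least one link involves a factor $e$.

As a matrix in $(j,k)$, the contribution of a pairing is therefore $D_1(A_1\circ\cdots\circ A_l)D_2$ with $l\le4$. Here $D_1$ and $D_2$ are diagonal with entries bounded by $K$. Each $A_i$ is a covariance or cross-covariance matrix of $a$ and $e$, and at least one of them has norm at most $p\delta$. Schur's bound removes the others. The number of pairings is bounded, so (i) holds for these four vectors, and hence for $W=e^2+2ae$.

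For (ii), let $\tilde e=\E[e\mid F_S]$. Its covariance matrix has rank at most $r$ and is dominated by that of $e$. Hence $\sum_j\Var(\tilde e_j)\le rp\delta$. Since $a_j=\lambda_j'F_S$, we have $t_j^2=\Cov(a_j,\tilde e_j)^2\le K\Var(\tilde e_j)$.
\end{proof}

\subsection{A spherical marginal}

The next lemma is a chi-square version of a classical approximation; see Diaconis and Freedman (1987).

\begin{lem}
Let $u$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge4$. Let $b_n$ be the density of $\sqrt n\,u_1$ with respect to $N(0,1)$. Then $\int b_n^2\,d\Phi\le1+C/n^2$ for an absolute constant $C$.
\end{lem}

\begin{proof}
We have $b_n(x)=c_n(1-x^2/n)_+^{(n-3)/2}e^{x^2/2}$, where $c_n=1+O(1/n)$ by Stirling's formula. Put $y=x^2/n$. For $y<1$,
\[
\log\{b_n(x)/c_n\}\le\tfrac32y-\tfrac{n-3}{4}y^2\le\tfrac{9}{4(n-3)}.
\]
For $y\le1/2$, the inequality $\log(1-y)\ge-y-y^2$ gives $\log\{b_n(x)/c_n\}\ge-x^4/(2n)$. For $y>1/2$, we have $1-b_n(x)\le1\le x^4/n$. Thus $|b_n(x)-1|\le C(1+x^4)/n$ for all $x$. Finally, $\int b_n^2\,d\Phi=1+\int(b_n-1)^2d\Phi$.
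\end{proof}

\section{Proof of Theorem 1: The confidence set}

\textbf{(i)} The event $\Omega\in\mathcal C$ is the event $\av{(\hat\psi-\psi)^2}\le\kappa|R|$. If $\E R=0$, then $\hat\psi=\psi$ almost surely by \eqref{eq:identity}, and we are done.

Otherwise, write $S=\rho^{1/2}g$, so that $R$ is a non-zero quartic polynomial in $g$. By \eqref{eq:CW}, with probability at least $1-\eta/2$,
\[
\E R\le\E|R|\le(2C_0/\eta)^4|R|.
\]
By \eqref{eq:identity} and Markov's inequality, with probability at least $1-\eta/2$,
\[
\av{(\hat\psi-\psi)^2}\le\frac{2}{3\eta}\E R.
\]
Together these imply $\Omega\in\mathcal C$.

\medskip\noindent\textbf{(ii)} The rank of $\Pi$ is at most $1+r(r+1)/2\le2r^2$. By Lemma 2(i),
\[
\E\av{(\hat\psi-\psi)^2}=p^{-1}\tr\{\Pi\Cov(W)\}\le C_Kr^2\delta.
\]
Up to an additive constant, $R_1$ is a sum of averages of $W$, $e^4$ and $ae^3$, with non-random weights bounded in terms of $K$. Lemma 2(i) gives $\Var(R_1)\le C_K\delta$. Lemmas 1 and 2(ii) give $0\le\E R_1\le12Kr\delta$. Hence $\E|R|\le C_K(r^2\delta+\delta^{1/2})$. The triangle inequality gives
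\[
\mathcal D^2\le2\kappa|R|+2\av{(\hat\psi-\psi)^2},
\]
and the claim follows. \hfill$\square$

\section{Proof of Theorem 2: Validity and oracle power}

\textbf{(i)} If the first rule in \eqref{eq:test} rejects, then either $\Omega\notin\mathcal C$ or $\pi(\Omega)\le\alpha-2\eta$. Under $\mathcal H_0$ this has probability at most $\alpha-\eta$.

Under $\mathcal H_0$, $\|F_S\|^2$ is a combination of $\chi_1^2$ variables with non-negative weights summing to at most one. By convexity, $\E\exp(\|F_S\|^2/4)\le\sqrt2$. So the second rule rejects with probability at most $\eta$.

\medskip\noindent\textbf{(ii)} Take any sequence of parameters in the stated set. Put $A_p=\|\E F_S\|$ and $B_p=4\log(2/\eta_p)$. It suffices to find, in any subsequence, a further subsequence along which the difference in power has a non-positive upper limit.

If $A_p^2\ge4B_p$, then $\|F_S\|\ge2B_p^{1/2}-O_P(1)$. The second rule then rejects with probability tending to one. So assume that $A_p^2<4B_p$.

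We have $\Var(a_j)=\lambda_j'\Omega\lambda_j\le L$ and $\Var(e_j)\le(1+\sqrt L)^2$, so Theorem 1(ii) applies under $\PP_0$. Also $h^2\le H(1+4B_p)$. By \eqref{eq:com} and Markov's inequality, for each $\epsilon>0$,
\[
\PP(\mathcal D>\epsilon)\le C\epsilon^{-1}\eta_p^{-8H-5/2}\delta_p^{1/4}\to0.
\]
Since $\gamma\ge c$, it follows that
\begin{equation}\label{eq:shrink}
\sup_{M\in\mathcal C}\|M-\Omega\|_F\overset{P}{\to}0.
\end{equation}

\emph{Case 1: $A_p$ is bounded.} The function $\ell$ extends continuously to $q=\infty$, with $\ell(x,y,\infty)=x$. It is strictly increasing in $x$, so $\ell(\chi_1^2,\chi_{r-1}^2,q)$ has no atoms. By dominated convergence, the p-value is a continuous function of $(x,y,q)\in[0,\infty)^2\times[0,\infty]$. It is therefore uniformly continuous on sets where $x+y$ is bounded.

Here $F_S=O_P(1)$ and $\Omega\succeq cI_r$. By \eqref{eq:shrink}, replacing $\Omega$ by $M\in\mathcal C$ changes $x$ and $y$ by $o_P(1)$, and changes $q$ by a factor $1+o_P(1)$. This holds uniformly in $M$ and in $F_T\ne0$. Thus
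\[
\sup_{M\in\mathcal C}|\pi(M)-\pi(\Omega)|\overset{P}{\to}0.
\]
For any $\epsilon>0$, the difference in power is then at most
\[
\PP\{\alpha-\epsilon<\pi(\Omega)\le\alpha\}+o(1)\le e^{h^2/2}\epsilon^{1/2}+o(1),
\]
by \eqref{eq:com}. Since $h$ is bounded and $\epsilon$ is arbitrary, the claim follows.

\emph{Case 2: $A_p\to\infty$.} Let $Q(M)=(F_S,F_T)'M^{-1}(F_S,F_T)$, a $2\times2$ matrix. The F-CLR statistic equals $F_S'M^{-1}F_S$ minus the smaller eigenvalue of $Q(M)$.

By \eqref{eq:means}, some unit vector $(c_1,c_2)$ satisfies $c_1F_S+c_2F_T\sim N(0,\Omega)$. So, by \eqref{eq:shrink}, the smaller eigenvalue is $O_P(1)$ uniformly over $\mathcal C$. Meanwhile $F_S'M^{-1}F_S\to\infty$ in probability, uniformly over $\mathcal C$. Since $\ell(x,y,q)\le x+y$, the reference distribution is stochastically at most $\chi_r^2$. Hence $\sup_{M\in\mathcal C}\pi(M)\overset{P}{\to}0$, and the power tends to one. \hfill$\square$

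\section{Proof of Theorem 3: Degenerate loadings}

\textbf{(i)} Given a universally valid test $\varphi$, define
\[
\phi(f_S,f_T)=\E\,\varphi(\Lambda f_S+\varepsilon_1,\ \Lambda f_T+\varepsilon_2),
\]
where the expectation is over independent $\varepsilon_1,\varepsilon_2\sim N(0,\Psi_p)$. The rejection probability of $\phi$ at $M$ equals that of $\varphi$ at $\Lambda M\Lambda'+\Psi_p$. For $M\in\mathcal O$ this matrix has unit diagonal, because $d(M-M_0)=0$. So $\phi$ is $\mathcal O$-valid, and at $M_0$ it has the power of $\varphi$.

\medskip\noindent\textbf{(ii)} Let $\phi$ be $\mathcal O$-valid. For small $\epsilon>0$, put
\[
\phi_\epsilon(f_S,f_T)=\E\,\phi\big(\sqrt{1-\epsilon}\,f_S+\sqrt\epsilon\,\xi_1,\ \sqrt{1-\epsilon}\,f_T+\sqrt\epsilon\,\xi_2\big),
\]
where the expectation is over independent $\xi_1,\xi_2\sim N(0,M_0)$. Let $\mathcal U_\epsilon$ be the set of positive semidefinite matrices within Frobenius distance $\epsilon^2$ of $M_0+\mathcal N$.

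Suppose that $\Omega\in\mathcal U_\epsilon$. The matrix $(1-\epsilon)\Omega+\epsilon M_0$ dominates $\epsilon M_0$, and it lies within $\epsilon^2$ of some $M\in M_0+\mathcal N$. For small $\epsilon$ this $M$ is positive definite, so $M\in\mathcal O$. By Pinsker's inequality, normal laws with these two covariances and a common mean differ by $O(\epsilon)$ in total variation. Hence $\phi_\epsilon(F_S,F_T)$ has null rejection probability at most $\alpha+C\epsilon$, where $C$ depends only on $M_0$.

Construct $\mathcal C$ with $\eta=\alpha$, and let
\[
\varphi=\frac{\alpha}{\alpha+C\epsilon}\,\phi_\epsilon(F_S,F_T)\,1\{\mathcal C\subseteq\mathcal U_\epsilon\}.
\]
If $\Omega\in\mathcal U_\epsilon$, this test has level $\alpha$ by the previous paragraph. If not, it can reject only when $\Omega\notin\mathcal C$, which has null probability at most $\alpha$. So $\varphi$ is universally valid.

At $\rho_p$ we have $\delta\le\|\Psi_p\|/p\to0$ and $\Omega\to M_0$. Each $M\in\mathcal C$ lies within $\mathcal D/\sqrt c$ of $\Omega+\mathcal N$. Theorem 1(ii) therefore gives $\PP_0(\mathcal C\subseteq\mathcal U_{\epsilon_p})\to1$ if $\epsilon_p\to0$ slowly enough. The same holds at each fixed $(m_S,m_T)$ by \eqref{eq:com}, since $h^2\le m_S'M_0^{-1}m_S$. Finally, the law of the two arguments of $\phi$ converges in total variation to $N(m_S,M_0)\otimes N(m_T,M_0)$. So the power converges to that of $\phi$.

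\medskip\noindent\textbf{(iii)} Suppose that such a sequence exists. Since $\Omega\to M_0$, the oracle power converges to that of the conditional likelihood ratio test in the reduced problem with $M_0$ known. By (i) and weak$^*$ compactness of the set of tests on $\mathbb R^{2r}$, some $\mathcal O$-valid $\phi$ has at least this power everywhere.

Choose $B\in\mathcal N$ and $u\in\mathbb R^r$ with $M_0+B\succ0$, $u'Bu>0$ and $u'M_0u=1$. Put $v=M_0u$. At $(m_S,m_T)=(\pm v,Nv)$, as $N\to\infty$, the power of the conditional likelihood ratio test converges to that of $1\{|u'f_S|>z\}$.

Let $\phi_\infty$ be a weak$^*$ limit point of the tests $(f_S,f_T)\mapsto\phi(f_S,f_T+Nv)$. At means $(0,0)$, it has level $\alpha$ under both $M_0$ and $M_0+B$. At means $(\pm v,0)$ and covariance $M_0$, it is at least as powerful as $1\{|u'f_S|>z\}$.

The equal mixture of these two alternatives has likelihood ratio $e^{-1/2}\cosh(u'f_S)$ against the null with covariance $M_0$. Uniqueness in the Neyman--Pearson lemma forces $\phi_\infty=1\{|u'f_S|>z\}$ almost everywhere. But under $M_0+B$, the variance of $u'f_S$ exceeds one. So this test has size greater than $\alpha$, a contradiction. \hfill$\square$

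\section{Proof of Theorem 4: The number of factors}

\subsection{Attainability}

Under $\mathcal H_0$ and given $T$, $\pi^{\rm sc}(\Omega)$ is either uniform or equal to one. Validity follows as in Theorem 2(i).

For $\rho\in\mathcal R_p$ we have $\delta\le L/p$, $\Var(e_j)\le L$ and $\Var(a_j)\le(1+\sqrt L)^2$. Theorem 1(ii) gives
\[
r^2\,\E_0\mathcal D^2\le C\eta_p^{-5}\big(r^4/p+r^2p^{-1/2}\big)\to0.
\]
Also $\Omega\succeq\bar\Omega/8\succeq cI_r/(8r)$ and $\gamma\ge c$. Hence
\[
\sup_{M\in\mathcal C}\ \sup_{u\ne0}\Big|\frac{u'Mu}{u'\Omega u}-1\Big|\le Cr\mathcal D.
\]
By \eqref{eq:com}, this tends to zero in probability, uniformly over $\rho\in\mathcal R_p$ and $h^2\le H$.

So for each $\epsilon>0$, outside an event of vanishing probability, the test rejects whenever $|w'F_S|/\sqrt{w'\Omega w}>z+\epsilon$. Given $T$, the variable $w'F_S/\sqrt{w'\Omega w}$ is normal with variance one. Its absolute value lies in $[z,z+\epsilon]$ with probability at most $\epsilon$. This proves (i).

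\subsection{Impossibility}

Pass to a subsequence along which $r^4/p$ is bounded away from zero. Suppose that universally valid tests $\varphi_p$ match the oracle score test.

\medskip\noindent\emph{Step 1: a family of factor models.} For $\tau\in J=[3/4,5/4]$, put
\[
M_\tau=\tfrac14\{\bar\Omega+(\tau-1)vv'\},\qquad \psi_\tau=1-d(M_\tau),\qquad
\rho_\tau=\Lambda M_\tau\Lambda'+\diag(\psi_\tau).
\]
Since $vv'\preceq\bar\Omega$, we have $\frac3{16}\bar\Omega\preceq M_\tau\preceq\frac5{16}\bar\Omega$. So the entries of $\psi_\tau$ lie in $[11/16,1]$, and $\rho_\tau\in\mathcal R_p$.

Let $\PP_\tau$ be the law of independent vectors $f\sim N(0,M_\tau)$ and $\varepsilon\sim N(0,\diag(\psi_\tau))$, and write $S=\Lambda f+\varepsilon$. Put $w_0=\bar\Omega^{-1}v$ and $Z=2w_0'f$. Then $M_\tau w_0=\tau v/4$ and $Z\sim N(0,\tau)$.

Shifting $f$ by $\pm v/2$ shifts $Z$ by $\pm1$, and shifts $S$ by $\pm m$, where $m=\Lambda v/2$. The equal mixture of the two shifts has likelihood ratio
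\[
\mathcal L_\tau=e^{-1/(2\tau)}\cosh(Z/\tau).
\]
So the most powerful level-$\alpha$ test based on $(f,\varepsilon)$ is $\phi_\tau=1\{|Z|>z\sqrt\tau\}$.

\medskip\noindent\emph{Step 2: removing $T$.} Fix $p$. Draw $\mu_T=Nm+\sqrt N\zeta$ with $\zeta\sim N(0,I_p)$, and set $\mu_S=0$ or $\mu_S=\pm\mu_T/N$. For large $N$ these means are allowed by the model. Define
\[
\varphi^*(s)=\E\,\varphi_p(s,\ Nm+\sqrt N\zeta).
\]

Let $N\to\infty$. When $\mu_S=0$, the vector $T\sim N(Nm,NI_p+\rho)$ is independent of $S$. Its law approaches $N(Nm,NI_p)$ in total variation, uniformly over correlation matrices $\rho$.

When $\mu_S=\pm\mu_T/N$ and $\rho=\rho_\tau$, the following hold uniformly in $\tau\in J$.
\begin{itemize}
\item The normal law of $(S,(T-Nm)/\sqrt N)$ converges in total variation to $N(\pm m,\rho_\tau)\otimes N(0,I_p)$.
\item $h^2\to m'\rho_\tau^{-1}m\le1/\tau<2$ in probability.
\item $w/N\to w_0/2$ in probability. So the oracle power converges to that of a two-sided normal test with standardised mean $(4w_0'\Omega w_0)^{-1/2}$.
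\end{itemize}
Since $\|w_0\|^2\le r/c$, we have $4w_0'\Omega w_0=\tau+O(r/p)=\tau+o(1)$. Choosing $N=N_p$ large enough, we conclude that, as $p\to\infty$:
\begin{enumerate}
\item[(a)] $\E\varphi^*(S)\le\alpha+o(1)$ when $S\sim N(0,\rho)$, uniformly over all correlation matrices;
\item[(b)] when $S\sim N(\pm m,\rho_\tau)$, the power of $\varphi^*$ is at least that of $\phi_\tau$ minus $o(1)$, uniformly in $\tau\in J$.
\end{enumerate}
As $N\to\infty$, the oracle F-CLR test becomes the score test with the optimal weights $\Omega^{-1}v$, whose power is no smaller. So (b), and the rest of the proof, also apply to tests that match that oracle.

\medskip\noindent\emph{Step 3: the test is forced to equal $\phi_\tau$.} Let $k_\tau$ be the value of $\mathcal L_\tau$ at $|Z|=z\sqrt\tau$. The differences $\phi_\tau-\varphi^*$ and $\mathcal L_\tau-k_\tau$ never have opposite signs. By (a) and (b),
\[
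\E_\tau\big[|\phi_\tau-\varphi^*|\,|\mathcal L_\tau-k_\tau|\big]
=\E_\tau[(\phi_\tau-\varphi^*)\mathcal L_\tau]+k_\tau(\E_\tau\varphi^*-\alpha)\le o(1).
\]
The law of $\mathcal L_\tau$ does not depend on $p$, and $\sup_{\tau\in J}\PP_\tau(|\mathcal L_\tau-k_\tau|\le\epsilon)\to0$ as $\epsilon\to0$. Therefore
\begin{equation}\label{eq:forced}
\sup_{\tau\in J}\E_\tau|\phi_\tau-\varphi^*|\to0.
\end{equation}

\medskip\noindent\emph{Step 4: hidden factors.} Fix a small $\sigma>0$, and put
\[
n=\Big\lceil\frac{2r^2}{L^2\sigma^2}\Big\rceil,\qquad l_j^2=\frac{r(\lambda_j'v)^2}{4L}\le\frac14.
\]
Then $n\to\infty$ and $p/n^2=O(1)$.

Take independent $f\sim N(0,M_1)$, $g\sim N(0,I_n)$, $\xi\sim N(0,I_p)$, and $u_1,\ldots,u_p$ uniform on the unit sphere of $\mathbb R^n$. Write $\mathbb Q$ for their joint law, and set
\[
\varepsilon_j=l_j\,u_j'g+(\psi_{1,j}-l_j^2)^{1/2}\xi_j,\qquad S=\Lambda f+\varepsilon.
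\]
Given $u_1,\ldots,u_p$, the vector $S$ is centred normal with unit variances. By (a),
\begin{equation}\label{eq:size}
\E_{\mathbb Q}\varphi^*\le\alpha+o(1).
\end{equation}

Now condition on $g$ instead. Put $V=\|g\|^2/n$ and $\tau=1-r(V-1)/L$. By the central limit theorem, $\tau$ converges in distribution to $N(1,\sigma^2)$. Given $g$, we can write $u_j'g=\sqrt V\,U_j$, where the $U_j$ are independent with the law in Lemma 3. Moreover,
\[
l_j^2V+\psi_{1,j}-l_j^2=\psi_{1,j}-\tfrac14(\tau-1)(\lambda_j'v)^2=\psi_{\tau,j}.
\]

Suppose that $\tau\in J$. If the $U_j$ are replaced by standard normal variables, and $M_1$ by $M_\tau$, then $(f,\varepsilon)$ has exactly the law $\PP_\tau$. After a linear change of coordinates, $M_1$ and $M_\tau$ differ in a single variance, by the ratio $1/\tau\in[4/5,4/3]$. The corresponding likelihood ratio has bounded second moment. By Lemma 3 and Jensen's inequality, the density of $(f,\varepsilon)$ given $g$, with respect to $\PP_\tau$, therefore has second moment at most
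\[
C(1+C/n^2)^p=O(1).
\]
The Cauchy--Schwarz inequality and \eqref{eq:forced} now give
\[
\E_{\mathbb Q}\big[|\phi_\tau-\varphi^*|\,1\{\tau\in J\}\big]\to0.
\]

\medskip\noindent\emph{Step 5: the test over-rejects.} Under $\mathbb Q$, the variable $Z$ is standard normal and independent of $g$. Let $G(\tau)=2\Phi(-z\sqrt\tau)$ and $\tau_\sigma\sim N(1,\sigma^2)$. Step 4 gives
\[
\liminf\E_{\mathbb Q}\varphi^*\ge\E\big[G(\tau_\sigma)1\{\tau_\sigma\in J\}\big].
\]
The interval $J$ is symmetric about one, and $\PP(\tau_\sigma\notin J)=o(\sigma^2)$. As $\sigma\to0$, the right side is therefore $\alpha+\frac12G''(1)\sigma^2+o(\sigma^2)$, where
\[
G''(1)=\tfrac12z(1+z^2)\Phi'(z)>0.
\]
For small enough $\sigma$ this exceeds $\alpha$, which contradicts \eqref{eq:size}. \hfill$\square$

\end{document}
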